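# Estimated Premiums and Two-Sided Lundberg Bounds for Level Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

### Abstract

Lundberg's inequality bounds the probability that a claim surplus crosses a level $Q$ by $e^{-\gamma Q}$, provided that the premium is computed from the true law of the claims. We study the crossing probability $\psi(Q)$, taken over past and future claims, when the premium is recomputed at each instant from the empirical law. For a compound Poisson process with positive jumps bounded by $M$ we prove that $|\log\psi(Q)+\gamma Q|\le\gamma M+\sqrt{8\gamma M}$, for every intensity, jump law, level and length of the initial record. The result extends to Lévy processes with bounded jumps. For unbounded claims satisfying Cramér's condition we obtain two-sided bounds whose constants depend only on $\gamma$ and the claim law. The upper bounds carry over, with a factor depending on the intensity, to Bayesian premiums under a class of mixtures of conjugate priors. The main tool is a new maximal identity for exchangeable sequences.

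AMS (2000) *subject classification.* Primary 91B30, 60G09; secondary 60G51, 62C10.

*Keywords and phrases.* Level crossing probabilities, Lundberg's inequality, experience rating, exchangeability, mixtures of conjugate priors.

## 1 Introduction

The probability that a stochastic process ever exceeds a given level is a basic measure of risk for an insurance portfolio. In this paper we ask how much of the classical theory of this probability survives when the law of the process has to be learnt from the process itself.

Let $X_t=\sum_{k=1}^{N_t}B_k$ be a compound Poisson process with intensity $\lambda$. Its positive jumps, the claims, have law $\ell$ and moment generating function $\mathcal G_\ell$. An insurer who knows $(\lambda,\ell)$ and wants an adjustment coefficient $\gamma>0$ charges the premium rate $c_\gamma=\lambda(\mathcal G_\ell(\gamma)-1)/\gamma$ (Bühlmann, 1985). If the claims are at most $M$, then

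$$e^{-\gamma(Q+M)}\le P(X_t-c_\gamma t\ge Q\text{ for some }t)\le e^{-\gamma Q}.\tag{1.1}$$

Macci and Petrella (2006) took $\theta=(\lambda,\ell)$ to be unknown and the premium rate to be constant. With $n$ observations and $Q=qn$, they showed that the Bayesian predictive crossing probability decays in $n$ at the exponential rate

$$\inf_\theta\,[\,q\,w(\theta)+H(\widehat\theta\,|\,\theta)\,].\tag{1.2}$$

Here $w$ is the adjustment coefficient, $\widehat\theta$ is the limit of the estimates and $H$ is a relative entropy. Unlike the plug-in rate $qw(\widehat\theta)$, this stays bounded as $q$ grows. On the frequentist side, Henkes, van Parys and Zwart (2026) proved for random walks that a plug-in choice of capital misses its target exponent. Both results support the warning of Ganesh et al. (1998) against plug-in estimates.

We show that the loss disappears when the estimate is kept up to date and the premium follows it. Suppose that the process has been observed on $[0,t_0]$, where $t_0>0$ is arbitrary. From then on the insurer charges the empirical version of $c_\gamma$,

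$$\widehat c_t=\frac1{\gamma t}\sum_{k=1}^{N_t}\big(e^{\gamma B_k}-1\big).$$

This estimate is unbiased, so it contains no loading for the estimation error. The claim surplus and its level crossing probability are

$$Z_t=X_t-X_{t_0}-\int_{t_0}^t\widehat c_s\,ds,\qquad \psi(Q)=P(Z_t\ge Q\text{ for some }t\ge t_0).\tag{1.3}$$

The probability is computed under the true law, over the initial record and the future together. Our main result (Proposition 3.1) says that, if the claims are at most $M$, then

$$e^{-\gamma(Q+M)}\le\gamma\int_Q^\infty\psi(x)\,dx\le e^{-\gamma(Q-M)}$$

and

$$|\log\psi(Q)+\gamma Q|\le\gamma M+\sqrt{8\gamma M}$$

for all $\lambda$, $\ell$, $t_0$ and $Q\ge0$. No limit is taken, and the amount of data does not enter the bounds. We prove them for all non-deterministic Lévy processes with bounded jumps.

Three further results concern the compound Poisson process.

- For bounded claims and a constant premium, the plug-in estimate bounds the probability of a crossing that comes without warning (Proposition 4.1).
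- For unbounded claims with $\mathbb E[B_1e^{\gamma B_1}]<\infty$, the quantity $e^{\gamma Q}\psi(Q)$ lies between two positive constants that depend only on $\gamma$ and $\ell$ (Proposition 4.2).
- The upper bounds hold, with a factor depending on $\lambda$, for the posterior mean of $c_\gamma$ under the Gamma–Dirichlet priors of Macci and Petrella. This requires the Gamma shape parameters to be at least the mass of the Dirichlet parameter (Proposition 4.3).

Ruin under experience rating was studied by Bühlmann (1972) and Dubey (1977), and recently in arXiv:2612.42129. In these works the intensity is random and the claim law is given. The closest earlier work is Asmussen (1999), who found the logarithmic asymptotics, as $Q\to\infty$, for the premium rate $(1+\eta)X_t/t$. His exponent depends on the claim law. We use his representation of the surplus at a fixed time in Lemma 4.1. The Brownian case of Proposition 3.1 follows from a classical fact: $W_t-\int_0^tW_s\,ds/s$ is a standard Brownian motion whenever $W$ is (Jeulin and Yor, 1990).

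The usual proof of (1.1) is not available, because $e^{\gamma Z_t}$ is not a supermartingale in the filtration of $X$: it drifts upwards whenever $\widehat c_t<c_\gamma$. Its discrete analogue is a product of the kind that Vovk, Nouretdinov and Gammerman (2025) call a conformal e-pseudomartingale. They show that such products have mean one but can violate Ville's maximal inequality. Proposition 2.1 provides a substitute for the products that arise here.

The paper is organized as follows. Section 2 defines the estimated premium and proves the maximal identity. Section 3 treats Lévy processes with bounded jumps, and section 4 treats the compound Poisson process. Section 5 compares fixed and updated estimates. Two standard facts of stochastic calculus are recalled in the appendix.

## 2 Preliminaries

*2.1. The estimated premium.* Let $(X_t)$ be a real Lévy process that starts at zero and is not deterministic, and let $\sigma^2$ be its Gaussian variance. Put

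$$L_t=\gamma X_t+\frac{\gamma^2\sigma^2t}2+\sum_{s\le t}\big(e^{\gamma\Delta X_s}-1-\gamma\Delta X_s\big)=\int_0^te^{-\gamma X_{s-}}\,d\big(e^{\gamma X_s}\big),\tag{2.1}$$

where the second equality is Itô's formula. Since $\sigma^2t$ is the continuous part of the quadratic variation, $L_t$ is a function of the path on $[0,t]$. We set $\widehat c_t=L_t/(\gamma t)$, which agrees with section 1 in the compound Poisson case. We define $Z$ and $\psi$ by (1.3), and we write $S_t=\sup_{t_0\le s\le t}Z_s$. Thus

$$\int_Q^\infty\psi(x)\,dx=\mathbb E(S_\infty-Q)^+.$$

Suppose that $\mathbb E e^{\gamma X_1}<\infty$, and let $c_\gamma=\gamma^{-1}\log\mathbb Ee^{\gamma X_1}$. Then $L$ is an integrable Lévy process, and $\mathbb EL_1=\gamma c_\gamma$ by the Lévy–Khintchine formula. So $\widehat c_t$ is an unbiased and strongly consistent estimate of $c_\gamma$. By the strong law and Jensen's inequality,

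$$Z_t/t\to\mathbb EX_1-c_\gamma<0\quad\text{almost surely}.\tag{2.2}$$

Multiplying $X$, the level and the bounds on the jumps by $\gamma$ reduces every statement to the case $\gamma=1$.

*2.2. A maximal identity for exchangeable sequences.* Fix integers $1\le n<N$ and a number $u\ge0$. For positive numbers $Y_1,\dots,Y_N$ and $n\le k\le N$, put

$$\overline Y_k=\frac1k\sum_{i=1}^kY_i,\qquad r_k=\frac{Y_k}{\overline Y_k},\qquad V_k=\sum_{j=n+1}^k\log r_j,\qquad R_k=\max\{u,V_n,\dots,V_k\}.$$

Let $\varphi_k$ be the average of $e^{u+V_k-R_k}$ over the $k!$ rearrangements of $(Y_1,\dots,Y_k)$.

The next lemma is the key step, and it is deterministic. Its proof uses two classical ideas. Weighted sampling is consistent under deletion of an item (Luce, 1959), and discarding information makes distributions harder to distinguish (Blackwell, 1953).

**Lemma 2.1.** *For all positive $Y_1,\dots,Y_N$ we have $1=\varphi_n\ge\varphi_{n+1}\ge\dots\ge\varphi_N\ge0$.*

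**Proof.** We have $V_n=0$ and $R_n=u$, so $\varphi_n=1$. Fix $k$ with $n\le k<N$.

Build an ordering $\omega$ of the labels $1,\dots,k$ by drawing them without replacement and placing them in positions $k,k-1,\dots,1$. Call a draw *weighted* if each remaining label $i$ is chosen with probability proportional to $Y_i$. For $n\le j\le k$, let $P_j$ be the law of $\omega$ when the first $k-j$ draws are weighted and the others are uniform. Then

$$P_j(\omega)=\frac1{j!}\prod_{i=j+1}^k\frac{Y_{\omega_i}}{Y_{\omega_1}+\dots+Y_{\omega_i}}=\frac{e^{V_k-V_j}}{k!},$$

where $V$ is computed from $(Y_{\omega_1},\dots,Y_{\omega_k})$. Hence

$$\varphi_k=\sum_\omega m(\omega),\qquad m(\omega)=\min\Big\{P_n(\omega),\ e^u\min_{n\le j\le k}P_j(\omega)\Big\}.$$

Define $P'_j$, for $n\le j\le k+1$, and $m'$ in the same way for the labels $1,\dots,k+1$. Then $\varphi_{k+1}=\sum_{\omega'}m'(\omega')$. We call $1,\dots,k$ the old labels.

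Partition the orderings of the old labels into classes $C$ according to the outcome of the first $k-n$ draws. Every $P_j$ is constant on each class, so

$$\sum_{\omega\in C}m(\omega)=\min\Big\{P_n(C),\ e^u\min_{n\le j\le k}P_j(C)\Big\}.$$

Let $C'$ be the set of orderings of all $k+1$ labels that fall in $C$ when the label $k+1$ is erased. The sets $C'$ also form a partition. It is therefore enough to prove

$$\sum_{\omega'\in C'}m'(\omega')\le P_n(C)\qquad\text{and}\qquad\sum_{\omega'\in C'}m'(\omega')\le e^uP_j(C)\quad(n\le j\le k).\tag{2.3}$$

Weighted draws can be realized by giving the labels independent exponential clocks with rates $Y_i$ and drawing them in the order in which they ring. Erasing one label does not change the order of the others.

Under $P'_n$ there are $k+1-n$ weighted draws. So the first $k-n$ old labels to be drawn are the first $k-n$ old labels to ring. Thus $P'_n(C')=P_n(C)$, and the first inequality in (2.3) follows from $m'\le P'_n$.

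Now fix $j$. Let $P^*$ be the law of the ordering of all $k+1$ labels when draws are weighted until $k-j$ old labels have been drawn, and uniform afterwards. Erasing the label $k+1$ turns $P^*$ into $P_j$, so $P^*(C')=P_j(C)$. Along any given $\omega'$ this scheme makes either $k-j$ or $k-j+1$ weighted draws. Therefore $P^*(\omega')$ equals either $P'_{j+1}(\omega')$ or $P'_j(\omega')$. In both cases $m'(\omega')\le e^uP^*(\omega')$, which gives the second inequality in (2.3). □

**Proposition 2.1.** *Let $Y_1,\dots,Y_N$ be exchangeable positive random variables. Let $0\le a\le b\le\infty$, and let $\chi_k$ be the indicator of the event that $a\le Y_i/\overline Y_k\le b$ for all $i\le k$. Then*

$$\mathbb E\sum_{k=n+1}^N\chi_k\big(e^{R_k-R_{k-1}}-1\big)=e^{-u}\,\mathbb E\sum_{k=n+1}^N\chi_k\,r_k\,(\varphi_{k-1}-\varphi_k).\tag{2.4}$$

*In particular, if $r_{n+1},\dots,r_N$ are almost surely bounded by a constant $\rho$, then*

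$$\mathbb E\Big(\max_kV_k-u\Big)^+\le\rho\,e^{-u}\qquad\text{and}\qquad P\Big(\max_kV_k\ge u\Big)\le\rho\,e^{1-u}.\tag{2.5}$$

**Proof.** We start from a pathwise identity of the kind used for Doob's inequalities (Acciaio et al., 2013). If $R_k>R_{k-1}$ then $V_k=R_k$, and so in every case

$$e^{R_k-R_{k-1}}-1=r_k\,e^{V_{k-1}-R_{k-1}}-e^{V_k-R_k}.$$

All terms are bounded, because $r_k\le k$. The variable $\chi_kr_k$ is symmetric in $Y_1,\dots,Y_{k-1}$. By exchangeability,

$$\mathbb E\big[\chi_kr_ke^{V_{k-1}-R_{k-1}}\big]=e^{-u}\,\mathbb E[\chi_kr_k\varphi_{k-1}].$$

The variables $\chi_k$ and $\varphi_k$ are symmetric in $Y_1,\dots,Y_k$, and the average of $r_k$ over the rearrangements is $1$. Hence

$$\mathbb E\big[\chi_ke^{V_k-R_k}\big]=e^{-u}\,\mathbb E[\chi_k\varphi_k]=e^{-u}\,\mathbb E[\chi_kr_k\varphi_k].$$

Subtracting and summing over $k$ proves (2.4).

Now take $a=0$ and $b=\infty$. The left side of (2.4) is at least $\mathbb E(R_N-u)$. By Lemma 2.1 the differences $\varphi_{k-1}-\varphi_k$ are nonnegative with sum at most $1$, so the right side is at most $\rho e^{-u}$. This is the first bound in (2.5). For $u\ge1$ the second follows from the first, taken at $u-1$, by Markov's inequality. For $u<1$ it is trivial, since $\rho\ge\mathbb Er_N=1$. □

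## 3 Level Crossing for Lévy Processes with Bounded Jumps

We apply Proposition 2.1 to the increments of $X$ on a fine grid. Take $\gamma=1$, fix an integer $d\ge2$, and for $n\ge1$ put

$$t_1=dt_0,\qquad h=t_0/n,\qquad N=dn,\qquad Y_k=\exp\big(X_{kh}-X_{(k-1)h}\big).\tag{3.1}$$

The following lemma needs no bound on the jumps.

**Lemma 3.1.** *With the choice (3.1), as $n\to\infty$,*

$$\max_{n\le k\le N}|\overline Y_k-1|\to0,\qquad\max_{n\le k\le N}|V_k-Z_{kh}|\to0,\qquad R_N\to\max\{u,S_{t_1}\}$$

*in probability. If $\mathbb Ee^{X_1}<\infty$, then $\lim_{d\to\infty}\lim_{n\to\infty}\mathbb E\varphi_N=0$.*

**Proof.** The sums

$$L^{(n)}_k=\sum_{i\le k}(Y_i-1)=\sum_{i\le k}e^{-X_{(i-1)h}}\big(e^{X_{ih}}-e^{X_{(i-1)h}}\big)$$

are Riemann sums of the stochastic integral in (2.1). Therefore $\max_{k\le N}|L^{(n)}_k-L_{kh}|\to0$ in probability (see the appendix). In particular $\max_{k\le N}|L_k^{(n)}|$ is bounded in probability. The first limit follows from $\overline Y_k=1+L^{(n)}_k/k$.

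We have $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. Also $\sum_{j>n}j^{-2}\le1/n$ and $\sum_{j=n+1}^Nj^{-1}\le\log d$. Hence

$$\max_{n\le k\le N}\Big|\sum_{j=n+1}^k\log\overline Y_j-\sum_{j=n+1}^kh\,\frac{L_{jh}}{jh}\Big|\to0$$

in probability. By right continuity and dominated convergence, the second sum differs from $\int_{t_0}^{kh}L_s\,ds/s$ by a quantity that tends to zero uniformly in $k$. This proves the second limit. The third follows because $Z$ is right continuous and $t_1$ is a grid point.

Finally, by exchangeability and bounded convergence,

$$\mathbb E\varphi_N=e^u\,\mathbb Ee^{V_N-R_N}\to e^u\,\mathbb E\exp\big(Z_{t_1}-\max\{u,S_{t_1}\}\big).$$

By (2.2) and bounded convergence, this tends to zero as $d\to\infty$. □

**Proposition 3.1.** *Let $X$ be a non-deterministic Lévy process whose jumps lie in $[-M',M]$, where $0\le M,M'<\infty$. Let $\gamma>0$ and $\delta=\gamma(M+M')$. Then, for all $t_0>0$ and $Q\ge0$,*

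$$e^{-\gamma(Q+M+M')}\le\gamma\int_Q^\infty\psi(x)\,dx\le e^{-\gamma(Q-M)},\tag{3.2}$$

$$\psi(Q)\le e\cdot e^{-\gamma(Q-M)},\tag{3.3}$$

$$|\log\psi(Q)+\gamma Q|\le\delta+\sqrt{8\delta}.\tag{3.4}$$

*The upper bound in (3.2) and the bound (3.3) also hold if the jumps are only bounded above by $M$.*

**Proof.** Let $\gamma=1$ and $\varepsilon>0$. We use (2.4) with the choice (3.1), with $a=e^{-M'-\varepsilon}$ and $b=e^{M+\varepsilon}$.

Let $\Omega_n$ be the event that $\chi_k=1$ for all $n<k\le N$. The paths of $X$ are right continuous with left limits. So, almost surely, all the increments $\log Y_1,\dots,\log Y_N$ lie in $[-M'-\varepsilon/2,\,M+\varepsilon/2]$ for large $n$. Together with Lemma 3.1 this gives $P(\Omega_n)\to1$.

Put $D_n(u)=\sum_{k=n+1}^N\chi_k(R_k-R_{k-1})$. On $\Omega_n$ it equals $R_N-u$, so $D_n(u)\to(S_{t_1}-u)^+$ in probability. When $\chi_k=1$ we have $a\le r_k\le b$ and $0\le R_k-R_{k-1}\le\log b$. Moreover $x\le e^x-1\le bx$ on $[0,\log b]$. Thus (2.4) and Lemma 2.1 give

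$$\frac ab\,e^{-u}\big(P(\Omega_n)-\mathbb E\varphi_N\big)\le\mathbb ED_n(u)\le b\,e^{-u}.\tag{3.5}$$

For $K>0$, the increments of the running maximum that lie between $u$ and $u+K$ total at most $K$. Hence $D_n(u)\le K+D_n(u+K)$, and so $\mathbb E(D_n(u)-K)^+\le be^{-u-K}$. The sequence $(D_n(u))$ is therefore uniformly integrable, and $\mathbb ED_n(u)\to\mathbb E(S_{t_1}-u)^+$. We obtain (3.2) by letting $n\to\infty$, then $d\to\infty$, and then $\varepsilon\to0$ in (3.5).

If the jumps are only bounded above, remove those smaller than $-M'$. For large $M'$ the path on $[0,t_1]$ is unchanged, so the upper bound follows by Fatou's lemma. (If the truncated process is deterministic, its surplus is zero.)

Since $\psi$ is nonincreasing, for $Q\ge1$ we have $\psi(Q)\le\int_{Q-1}^\infty\psi\le e^{1+M-Q}$. For $Q<1$ the bound (3.3) is trivial.

It is enough to prove (3.4) for $\delta>0$, because $M$ can be enlarged and then allowed to decrease to zero. Put $\eta=\sqrt{2\delta}$ and $\Psi(Q)=\int_Q^\infty\psi$, so that $e^{-Q-\delta}\le\Psi(Q)\le e^{-Q+\delta}$. For $Q\ge\eta$,

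$$\eta\,\psi(Q)\le\Psi(Q-\eta)-\Psi(Q)\le e^{-Q}\big(e^{\delta+\eta}-e^{-\delta}\big)\le(\eta+\eta^2)\,e^{-Q+\delta+\eta}.$$

Hence $\psi(Q)\le e^{-Q+\delta+2\eta}$, and this is trivial for $Q<\eta$. Similarly, for all $Q\ge0$,

$$(\eta+\eta^2)\,\psi(Q)\ge\Psi(Q)-\Psi(Q+\eta+\eta^2)\ge e^{-Q-\delta}(1-e^{-\eta})\ge\eta\,e^{-Q-\delta-\eta}.$$

Hence $\psi(Q)\ge e^{-Q-\delta-2\eta}$. □

For a Brownian motion $\delta=0$, and (3.4) gives $\psi(Q)=e^{-\gamma Q}$ whatever the drift and the precision. More generally, if $X$ has no upward jumps, the maximum of $X_t-c_\gamma t$ is exponentially distributed with rate $\gamma$. In that case (3.2) says that the estimated premium is at least as safe as the true one in the stop-loss order.

## 4 Level Crossing for the Compound Poisson Process

In this section $X$ is a compound Poisson process with intensity $\lambda>0$ and claim law $\ell$ on $(0,\infty)$. We write $B$ for a random variable with law $\ell$ that is independent of $X$.

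*4.1. Bounded claims.* If $\ell$ is concentrated on $(0,M]$, Proposition 3.1 applies with $M'=0$ and gives the bounds stated in section 1. It also has a consequence for the model of Macci and Petrella, where the premium rate is a constant $c>0$. Let $T$ be the first $t\ge t_0$ at which $X_t-X_{t_0}-c(t-t_0)\ge Q$. The plug-in estimate of the adjustment coefficient at time $t$ is

$$\widehat w_t=\sup\Big\{\gamma\ge0:\ \frac1t\sum_{k=1}^{N_t}\big(e^{\gamma B_k}-1\big)\le c\gamma\Big\}.$$

**Proposition 4.1.** *Let $\ell$ be concentrated on $(0,M]$, and let $Q>M$ and $0<p<1$. Then, for all $\lambda$, $c$ and $t_0$,*

$$P\Big(T<\infty\ \text{ and }\ e^{-\widehat w_t(Q-M)}\le p\ \text{ for all }t\in[t_0,T)\Big)\le e\,p.$$

**Proof.** Take $\gamma=\log(1/p)/(Q-M)$. By convexity, $\widehat w_t\ge\gamma$ if and only if $\widehat c_t\le c$. On the event in the statement we therefore have $Z_T\ge Q$, and (3.3) applies. □

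No net profit condition is needed, so this holds even when the crossing is certain.

*4.2. Unbounded claims.* We now assume only that $\mathcal G_\ell(\gamma)<\infty$. This covers exponential claims with any rate greater than $\gamma$, with no relation between that rate and $\lambda$. Put

$$v=\mathbb E\big[(1-e^{-\gamma B})^2\big]>0.$$

We first bound the expected time that $Z$ spends in a unit interval.

**Lemma 4.1.** *Let $\gamma=1$ and $\mathcal G_\ell(1)<\infty$. For every real $z$,*

$$\lambda\int_{t_0}^\infty P(z\le Z_t\le z+1)\,dt\le\frac{6e}v\,e^{-z}.$$

**Proof.** Let $y=e^B-1$, let $\zeta$ be an independent standard exponential variable, and put

$$\xi(\tau)=(1+y)^{1_{\{\zeta<\tau\}}}\,e^{-y\min\{\zeta,\tau\}}\qquad(\tau\ge0).$$

A direct computation gives $\mathbb E\xi(\tau)=1$. Let $\Pi=\Pi(\nu,\tau)$ be the product of a Poisson number, with mean $\nu$, of independent copies of $\xi(\tau)$. Then $\mathbb E\Pi=1$.

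Given $N_t$, the unordered claim times $s$ in $[0,t]$ are independent and uniform, so the variables $\log(t/s)$ are standard exponential. It follows from (1.3) that $e^{Z_t}$ has the law of $\Pi(\lambda t,\log(t/t_0))$.

Let $f$ be the convex $C^1$ function with $f(0)=f'(0)=0$ whose second derivative is $1/x$ on $[e^{z-1},e^{z+2}]$ and zero elsewhere. Then $0\le f'\le3$, and

$$\Gamma(m,y):=f(m+my)-f(m)-my\,f'(m)\in[0,3my].$$

For fixed $m$ and $y$, the mean of $f(m\xi(\tau))$ is

$$\int_0^\tau e^{-s}f\big(m(1+y)e^{-ys}\big)\,ds+e^{-\tau}f\big(me^{-y\tau}\big).$$

Its derivative in $\tau$ is $e^{-\tau}\Gamma(me^{-y\tau},y)$. Put $F(\nu,\tau)=\mathbb Ef(\Pi)$. Differentiating the Poisson series term by term, we get

$$\partial_\tau F=\nu e^{-\tau}\,\mathbb E\,\Gamma(\Pi e^{-y\tau},y),$$

$$\partial_\nu F=\mathbb E\big[f(\Pi\,\xi(\tau))-f(\Pi)\big]=\int_0^\tau e^{-s}\,\mathbb E\,\Gamma(\Pi e^{-ys},y)\,ds,$$

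where $(y,\zeta)$ is independent of $\Pi$. The differentiation and the continuity of these derivatives follow by dominated convergence, since $\xi\le1+y$ and $\mathbb Ey<\infty$. With $\tau=\log(t/t_0)$, the chain rule gives

$$\frac d{dt}\,\mathbb Ef(e^{Z_t})=\lambda\,\mathbb E\,\Gamma(m_t,y),\qquad m_t=e^{Z_t-y\min\{\zeta,\tau\}}.$$

Since $0\le\mathbb Ef(e^{Z_t})\le3$, we conclude that

$$\lambda\int_{t_0}^\infty\mathbb E\,\Gamma(m_t,y)\,dt\le3.\tag{4.1}$$

If $z\le Z_t\le z+1$ and $y\zeta\le1$, then $e^{z-1}\le m_t\le e^{z+1}$. By convexity, $e^B-e^s\ge y(1-s/B)$ on $[0,B]$. Taylor's formula then gives

$$\Gamma(m_t,y)\ge m_t\int_0^{\min\{B,1\}}(e^B-e^s)\,ds\ge\tfrac12\,e^{z-1}\,y\min\{B,1\}.$$

Moreover $P(y\zeta\le1\mid y)=1-e^{-1/y}\ge1/(1+y)$, and $y/(1+y)=1-e^{-B}\le\min\{B,1\}$. Hence

$$\mathbb E\,\Gamma(m_t,y)\ge\tfrac12\,e^{z-1}\,v\,P(z\le Z_t\le z+1),$$

and (4.1) completes the proof. □

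**Proposition 4.2.** *If $\mathcal G_\ell(\gamma)<\infty$ then, for all $\lambda$, $t_0$ and $Q\ge0$,*

$$\psi(Q)\le C_+e^{-\gamma Q},\qquad C_+=71\,\mathcal G_\ell(\gamma)/v.$$

*If also $\mathbb E[Be^{\gamma B}]<\infty$, there is $C_->0$, depending only on $\gamma$ and $\ell$, such that $\psi(Q)\ge C_-e^{-\gamma Q}$ for all $\lambda$, $t_0$ and $Q\ge0$.*

**Proof.** Let $\gamma=1$.

*Upper bound.* The case $Q=0$ is trivial. The process $Z$ does not increase between claims, so it first reaches $Q>0$ by a jump from below $Q$. By the compensation formula and Lemma 4.1,

$$\psi(Q)\le\lambda\int_{t_0}^\infty P(Q-B\le Z_t<Q)\,dt\le\frac{6e}v\,\mathbb E\sum_{j=1}^{\lceil B\rceil}e^{j-Q}\le\frac{6e^3}{e-1}\,\frac{\mathcal G_\ell(1)}v\,e^{-Q}.$$

Finally, $6e^3/(e-1)<71$.

*Lower bound.* Fix $u\ge0$, and let $J_t$ be the jump of $\max\{u,S_t\}$ at time $t$. Use (2.4) with the choice (3.1), with $a=0$ and $b=\infty$. Here $Y_k\ge1$, so $1/\overline Y_k\le r_k\le Y_k$.

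By Lemma 2.1, the right side of (2.4) is at least

$$e^{-u}\Big(\mathbb E\min_{n<k\le N}\overline Y_k^{-1}-\mathbb E\varphi_N\Big).$$

The sum on the left side is at most $\sum_k(Y_k-1)\le e^{X_{t_1}}$, which is integrable. Only grid intervals that contain a claim contribute to it, and for large $n$ each contains at most one claim. By Lemma 3.1 the sum converges in probability to $\sum_{t_0<t\le t_1}(e^{J_t}-1)$. Letting $n\to\infty$ and then $d\to\infty$, we find

$$\mathbb E\sum_{t>t_0}\big(e^{J_t}-1\big)\ge e^{-u}.\tag{4.2}$$

Next we discard the large jumps. If $J_t>0$, then $J_t\le\Delta X_t-(u-Z_{t-})^+$. So, for $K>0$, the compensation formula gives

$$\mathbb E\sum_{t>t_0}e^{J_t}1_{\{J_t>K\}}\le\lambda\int_{t_0}^\infty\mathbb E\Big[e^{B-(u-Z_t)^+};\ B>K,\ u-Z_t<B\Big]dt.$$

Condition on $B$, split the range of $Z_t$ into unit intervals and apply Lemma 4.1. The intervals above $u$ contribute at most $2(6e/v)e^{B-u}$ in total. Each of the $\lceil B\rceil$ intervals below $u$ contributes at most $e(6e/v)e^{B-u}$. The right side is therefore at most

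$$\frac{30e}v\,e^{-u}\,\mathbb E\big[(1+B)e^B;\ B>K\big].$$

Choose $K$, depending only on $\ell$, so that this is at most $e^{-u}/2$. Since $e^x-1\le e^Kx$ on $[0,K]$, it follows from (4.2) that

$$\int_u^\infty\psi(x)\,dx=\mathbb E\sum_{t>t_0}J_t\ge\tfrac12\,e^{-K-u}.$$

By the upper bound, the integral is at most $l\,\psi(u)+C_+e^{-u-l}$ for every $l>0$. The choice $l=K+\log(4C_+)$ gives $\psi(u)\ge e^{-K-u}/(4l)$. □

*4.3. Mixtures of conjugate prior distributions.* Following Macci and Petrella (2006), give $(\lambda,\ell)$ the prior $\pi\otimes D_\mu$. Here $\pi=\sum_ip_iG_{\alpha(i),\beta(i)}$ is a finite mixture of Gamma distributions with shapes $\alpha(i)$ and rates $\beta(i)$. The factor $D_\mu$ is the Dirichlet process (Ferguson, 1973) whose parameter $\mu$ is a measure on $(0,\infty)$ with total mass $|\mu|\in(0,\infty)$. We assume that

$$\kappa=\int(e^{\gamma x}-1)\,\mu(dx)<\infty.$$

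Given the path on $[0,t]$, the posterior mean of $c_\gamma$ is

$$c^\pi_t=\frac1\gamma\sum_ip_i(t)\,\frac{\alpha(i)+N_t}{\beta(i)+t}\cdot\frac{\kappa+L_t}{|\mu|+N_t},\tag{4.3}$$

where the $p_i(t)$ are the posterior weights of the components. Define $Z^\pi$ and $\psi^\pi$ by (1.3) with $c^\pi$ in place of $\widehat c$. The probability is still computed under the true $(\lambda,\ell)$.

**Proposition 4.3.** *Assume that $\alpha(i)\ge|\mu|$ for all $i$, and put $\beta=\max_i\beta(i)$. For every $\lambda>0$ and every $\ell$ with $\mathcal G_\ell(\gamma)<\infty$,*

$$\psi^\pi(Q)\le Ce^{\beta\lambda}e^{-\gamma Q}\qquad(t_0>0,\ Q\ge0).$$

*One may take $C=C_+$, or $C=e^{1+\gamma M}$ if $\ell$ is concentrated on $(0,M]$. Moreover, for fixed $t_0$, $e^{\gamma Q}\psi^\pi(Q)\to0$ as $Q\to\infty$.*

**Proof.** Let $\gamma=1$. By (4.3), $c_t^\pi\ge(\kappa+L_t)/(\beta+t)$.

Let $X'$ be another compound Poisson process with parameters $(\lambda,\ell)$, and let $Z'$ be its surplus (1.3) with starting time $\beta+t_0$. The event that $X'$ has no claim in $[0,\beta]$ has probability $e^{-\beta\lambda}$. Conditionally on this event we may realize $X$ as $X_t=X'_{\beta+t}$, and then

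$$Z^\pi_t\le Z'_{\beta+t}-\kappa\log\frac{\beta+t}{\beta+t_0}\qquad(t\ge t_0).$$

The first statement now follows from Proposition 4.2 or from (3.3). Splitting the time axis at any $s>t_0$, we also get

$$e^Q\psi^\pi(Q)\le e^QP(X_s\ge Q)+Ce^{\beta\lambda}\Big(\frac{\beta+t_0}{\beta+s}\Big)^\kappa.$$

The first term tends to zero as $Q\to\infty$, because $\mathbb Ee^{X_s}<\infty$. The second tends to zero as $s\to\infty$, because $\kappa>0$. □

## 5 Fixed Versus Updated Estimates

Macci and Petrella consider two limits. In the first the level is $qn$. In the second, the slow Markov walk limit, the level is $q$, the intensity is multiplied by $n$ and the claims are divided by $n$. The target coefficient then becomes $n\gamma$, so $\delta$ is unchanged. For bounded claims, (3.4) gives in both cases

$$\frac1n\log\psi=-\gamma q+O(1/n),$$

uniformly in $q$, $\lambda$, $t_0$ and the laws $\ell$ on $(0,M]$. The entropy term of (1.2) has vanished, and the exponent is that of an insurer who knows the law.

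Updating is necessary for this. Consider any finite premium rate that is computed at time $t_0$ and then kept constant. Let $c_0$ be its value when no claim has been observed. If $\lambda\mathbb EB>c_0$, the crossing probability is at least $e^{-\lambda t_0}$ at every level, so it does not even tend to zero.

The greater caution of the Bayesian approach, which Macci and Petrella found in the exponent, reappears in the prefactor. Under Cramér's condition $e^{\gamma Q}\psi(Q)$ stays away from zero. For the priors of Proposition 4.3, by contrast, $e^{\gamma Q}\psi^\pi(Q)$ tends to zero.

The upper bounds have a version for periodic observations. Let $x_1,x_2,\dots$ be exchangeable losses in $[0,M]$, of which the first $n\ge1$ are the data. In period $k>n$ charge

$$\frac1\gamma\log\frac{e^{\gamma M}+\sum_{i<k}e^{\gamma x_i}}k,$$

the exponential premium of the Dirichlet predictive rule with one pseudo-observation at $M$. With $Y_i=e^{\gamma x_i}$, this premium is at least $\gamma^{-1}\log\overline Y_k$, and $r_k\le e^{\gamma M}$. So (2.5) gives (3.3) and the upper bound in (3.2) for this model too.

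Finally, the dependence on $M$ in (3.3) cannot be improved by more than the factor $e$. If all claims equal $M$ and none occurs before $t_0$, then no premium is collected before the first claim. Hence $\psi(M)\ge e^{-\lambda t_0}$, which tends to $1$ as $t_0\to0$. We have not determined whether the factor $e$ in (3.3), or the square root term in (3.4), can be removed.

## Appendix: Riemann Sums and the Compensation Formula

**Riemann sums** (Protter, 2005, Chapter II, Theorem 21). *Let $U$ be a semimartingale, and let $A$ be an adapted right continuous process with left limits. For every $t_1>0$, as $h\to0$,*

$$\max_{kh\le t_1}\Big|\sum_{i\le k}A_{(i-1)h}\big(U_{ih}-U_{(i-1)h}\big)-\int_{(0,kh]}A_{s-}\,dU_s\Big|\to0$$

*in probability.*

**Compensation formula.** *Let $X$ be a compound Poisson process with parameters $(\lambda,\ell)$, and let $g(t,x)$ be a nonnegative predictable function. Then*

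$$\mathbb E\sum_{t:\,\Delta X_t\ne0}g(t,\Delta X_t)=\lambda\,\mathbb E\int_0^\infty\!\!\int g(t,x)\,\ell(dx)\,dt.$$

In section 4 we apply this to functions of $Z_{t-}$, which equals $Z_t$ for almost every $t$.
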